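\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\rGIN}{\mathrm{rGIN}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{One Random Order Suffices:\\ A Short Proof that Random Features Strengthen Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random node features let graph neural networks break symmetry. Sato, Yamada and Kashima proved that, with such features, a fixed network approximates the minimum dominating set within $H(\Delta+1)+\varepsilon$, and another approximates the maximum matching within $1+\varepsilon$, on graphs of maximum degree $\Delta$ and arbitrary size. In this paper, we give a short, self-contained proof of both guarantees. It rests on one counting argument: if locally first nodes of a random order act, and no node acts twice, then a node waits only a constant number of rounds in expectation. This replaces the recursive oracles, the locality lemma and the Hopcroft--Karp phases behind the original proof. The networks do not depend on the distribution of the features, and their outputs are always feasible, even without post-processing.
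\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) give the same output to nodes that look alike, so they approximate combinatorial problems poorly \cite{SYK19}. Sato, Yamada and Kashima \cite{SYK} showed that one i.i.d.\ random feature per node removes this obstacle. Their main result concerns graph isomorphism networks with random features (rGINs) on graphs of maximum degree $\Delta$. It states that rGINs attain the ratio $H(\Delta+1)+\varepsilon$ for minimum dominating set and $1+\varepsilon$ for maximum matching, with parameters independent of the size of the graph.

Much of the work in their proof is imported from Nguyen and Onak \cite{NO}. A sequential algorithm is divided into phases, and each phase becomes an oracle that calls itself and the oracle of the previous phase. A locality lemma shows that this nested recursion usually stops early. The recursion is then truncated and simulated by a network. For matching, the correctness of the phases also needs the Hopcroft--Karp lemma on the growth of shortest augmenting paths \cite{HK}.

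In this paper, we prove the same result without these tools. We use the features only to order the nodes, and we repeat a single step: a node that can improve the solution does so, unless a nearby earlier node can also improve it. A fixed number of such rounds is local by construction. To see that a fixed number is enough, we charge each round that a node spends waiting to a different descending chain of the order (Lemma~\ref{lem:wait}). The same lemma serves both problems. Table~\ref{tab} compares the two proofs. Our argument is given in full in Appendix~\ref{app:proofs} and quotes nothing beyond Markov's inequality.

\begin{table}[t]
\centering\small
\caption{The ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{lll}\toprule
Task & Proof in \cite{SYK}, with \cite{NO} & This paper\\\midrule
Bounded radius & nested oracles, locality lemma, truncation & holds by construction\\
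Progress & phases; Hopcroft--Karp for matching & one count of chains\\
Equal features & special steps inside each algorithm & one union bound\\
Simulation & unfolding trees, then reconstruction & unions of edge lists\\
Feasibility & override outside the network & the last layer\\\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Xu et al.\ \cite{GIN} introduced GINs and showed that a sum with a suitable self-weight can be injective. Power sums were used as multiset encodings by Zaheer et al.\ \cite{DeepSets} and Maron et al.\ \cite{Maron}. Loukas \cite{Loukas} showed that GNNs with node identifiers simulate distributed algorithms. Our Lemma~\ref{lem:net} combines these known ideas. Later studies of random features treat universality at a fixed graph size \cite{Abboud,Gonon} and its limits across sizes \cite{Nerem}.

Nguyen and Onak \cite{NO} counted descending paths in a random order to bound the number of recursive calls. We use the same count, but to bound waiting times. Their oracle method was refined in \cite{YYI,EMR}, and the analysis in \cite{YYI} for maximal independent sets was recently simplified \cite{DMM}. Letting the local minima of a fixed order act in parallel is familiar from greedy independent sets \cite{BFS}.

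Our improving steps are standard. The greedy rule that compares gains within two hops is discussed in \cite{JRS}, and its charging analysis goes back to Johnson, Lov\'asz and Chv\'atal \cite{Johnson,Lovasz,Chvatal}. Our bound on the deficiency of a matching is essentially Lemma~2.1 of Elek and Lippner \cite{EL}, who also secure feasibility by a final check between neighbors.

\head{Local matching without oracles.}
The closest arguments are those of Elek and Lippner \cite{EL} and Lyons and Nazarov \cite{LN}. Both flip short augmenting paths repeatedly and use, as we do, the fact that a matched node stays matched. The former schedule the flips by a coloring and pass through a graph limit. The latter draw fresh random labels in every step. A recent elementary rule of Farhadi et al.\ \cite{FHM} likewise uses a supply of independent random bits at each node.

Our proof differs in two ways. First, it needs no coloring, limit or fresh randomness. This matters because the theorem fixes the network before the distribution of the features. A fixed map from features to finitely many bits or colors is constant on an infinite set, and the distribution may be supported there. Second, one lemma covers domination as well as matching. We have not seen Lemma~\ref{lem:wait} stated or used in this way, and the resulting proof is our contribution.

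\section{Background and Notations}

We use the setting of \cite{SYK}. Fix $\Delta\ge1$, and let $\mathcal F(\Delta)$ be the class of connected simple graphs $G=(V,E)$ of maximum degree at most $\Delta$. Each node has an input feature $x_v$ from a fixed finite set, for instance its degree. Put $n=|V|$ and $H(k)=1+\frac12+\dots+\frac1k$. We write $\N(v)$ for the neighbors of $v$ and $\N_k(v)$ for the nodes at distance at most $k$ from $v$, including $v$. Thus
\[ |\N_k(v)|\le b_k:=(\Delta+1)^k. \]
The subgraph induced by $\N_k(v)$ is $R(G,v,k)$. A set $S$ \emph{dominates} $v$ if it meets $\N_1(v)$. We write $\OPT_{\rm MDS}$ for the least size of a set dominating all nodes, and $\OPT_{\rm MM}$ for the largest size of a matching.

\head{Definition ($\mathcal U(p)$).}
Fix a dimension $d_r$. The class $\mathcal U(p)$ consists of the discrete distributions on $\mathbb R^{d_r}$ in which no point has mass greater than $p$.

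\head{rGINs.}
An rGIN with $L$ layers draws independent features $r_v\sim\mu$ and computes
\[
z_v^{(0)}=\MLP_0(x_v,r_v),\qquad
z_v^{(l)}=\MLP_l\Big((1+\gamma_l)z_v^{(l-1)}+\sum_{u\in\N(v)}z_u^{(l-1)}\Big)\quad(1\le l\le L).
\]
The parameters $\theta$ specify the architecture, the multilayer perceptrons (MLPs) and the numbers $\gamma_l$. For a node problem, $z_v=z_v^{(L)}$ is a scalar produced by a final sigmoid, and $\rGIN_V(G,\mu,\theta)$ is the set of nodes with $z_v>1/2$. For an edge problem, $\rGIN_E(G,\mu,\theta)$ is the set of edges $uv$ with $z_u^\top z_v>1/2$.

The model in \cite{SYK} has an optional \emph{override}. If another node of $\N_L(v)$ has the feature $r_v$, then $z_v$ is reset to $1$ for domination and to the zero vector for matching. Our results hold with or without it.

\head{Assumption (Universal MLPs).}
As in \cite{SYK}, the proofs treat MLPs as universal: we simply prescribe the function that each one computes. Appendix~\ref{app:assumptions} removes this assumption by realizing our functions exactly with finite MLPs.

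\head{Definition (Random Order).}
Sort the nodes lexicographically by $r_v$, breaking ties by an independent uniform permutation. By symmetry, the resulting order $\prec$ is uniformly distributed, whatever $\mu$ is. The tie-breaking is used only in the analysis. Let $B_L$ be the set of nodes $v$ such that two distinct nodes of $\N_L(v)$ have equal random features. For $\mu\in\mathcal U(p)$, a given pair is tied with probability at most $p$, so
\begin{equation}\label{eq:ties}
\Pr[v\in B_L]\le b_L^2\,p .
\end{equation}
Only nodes of $B_L$ can be overridden.

\head{Definition (Local Rule).}
A \emph{rule of radius $\rho$} assigns a value $f(v)$, from a fixed finite set, to each node of each linearly ordered graph in $\mathcal F(\Delta)$. The value may depend only on the isomorphism type of $R(G,v,\rho)$ with its root $v$, its input features and its order.

\section{Main Results}

\noindent\textbf{Intuitive Explanation.}
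Suppose that $v$ wants to act but must yield to a nearby earlier node. That node may have to yield as well. Following these conflicts leads down the order to a node that does act. If no node acts twice, each round of waiting uses up one descending chain from $v$. A random order has few such chains, since the number of routes grows exponentially with their length while the chance of descending falls factorially.

\head{Candidates and Leaders.}
Fix a distance $s$. In round $t=0,\dots,T-1$ we are given a set $W_t\subseteq V$ of \emph{candidates}. A candidate $v$ is a \emph{leader} of round $t$ if it is the $\prec$-least node of $W_t\cap\N_s(v)$. Two leaders of the same round are therefore more than $s$ apart.

\begin{lemma}\label{lem:wait}
Let the sets $W_t$ depend on $\prec$ in any way. If no node is a leader in two rounds, then
\[ \E\min_{t<T}|W_t|\le e^{b_s}\,n/T. \]
\end{lemma}

The sets $W_t$ need not decrease, and no independence between rounds is required.

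\head{Expressive Power of rGINs.}
A network can evaluate any local rule away from ties, and then check the resulting values against those of the neighbors. The check is exact even where ties have corrupted the values.

\begin{lemma}\label{lem:net}
Let $f$ be a rule of radius $\rho$ with values in $Q$, and let $L=\rho+2$. Let $g$ be a vector-valued function of an element of $Q$ and a multiset over $Q$. There is an $L$-layer network, independent of $\mu$, with the following property. For every graph and all random features, there is a map $\tilde f\colon V\to Q$ such that
\begin{itemize}
\item the output at every node $v$ is $g\big(\tilde f(v),\{\!\{\tilde f(u):u\in\N(v)\}\!\}\big)$;
\item $\tilde f=f$ on $\N_1(v)$ for every $v\notin B_L$.
\end{itemize}
\end{lemma}

For example, let $f(v)$ indicate whether the rooted graph $R(G,v,\rho)$ belongs to a given family, and let $g$ return its first argument. By \eqref{eq:ties}, the network classifies each node correctly with probability at least $1-b_L^2p$. This recovers the theorem of \cite{SYK} on local substructures.

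\head{Minimum Dominating Set Problems.}
Start with $S_0=\varnothing$. Let $U_t$ be the set of nodes not dominated by $S_t$, and call $c_t(v)=|\N_1(v)\cap U_t|$ the \emph{gain} of $v$. Take $s=2$. Round $t$ is as follows.
\begin{enumerate}
\item A node $v$ is a candidate if $c_t(v)>0$ and no node of $\N_2(v)$ has a larger gain.
\item Add all leaders to $S_t$ to obtain $S_{t+1}$.
\end{enumerate}

\begin{lemma}\label{lem:mds}
Membership in $S_T$ is a rule of radius $6T$. For every order, $|S_T|\le H(\Delta+1)\,\OPT_{\rm MDS}$. Moreover, $\E|U_T|\le b_{2\Delta}\,e^{b_2}\,n/T$.
\end{lemma}

The last layer adds the nodes that remain undominated. This gives the first half of the main result.

\begin{theorem}[\cite{SYK}]\label{thm:mds}
For all $\varepsilon,\delta>0$ there are $\theta$ and $p>0$ such that, for every $\mu\in\mathcal U(p)$ and every $G\in\mathcal F(\Delta)$, the set $\rGIN_V(G,\mu,\theta)$ is always dominating, and with probability at least $1-\delta$,
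\[ |\rGIN_V(G,\mu,\theta)|\le\big(H(\Delta+1)+\varepsilon\big)\,\OPT_{\rm MDS}. \]
\end{theorem}

\head{Maximum Matching Problems.}
An \emph{augmenting path} joins two distinct unmatched nodes and alternates between non-matching and matching edges. \emph{Flipping} it exchanges the two kinds of edges. This enlarges the matching by one and keeps all matched nodes matched. Fix $k\ge2$, start with $M_0=\varnothing$, and take $s=2k$. Round $t$ is as follows.
\begin{enumerate}
\item A node is a candidate if an augmenting path for $M_t$ with at most $k$ nodes starts there.
\item Each leader flips the lexicographically first such path starting at it. The result is $M_{t+1}$.
\item An edge that enters the matching as the $i$-th edge of its path receives the \emph{stamp} $(t,i)$, which replaces any older stamp.
\end{enumerate}
A matched node carries the stamp of its matching edge, and an unmatched node carries the blank value $\bot$, which is not a stamp. The stamps will let us express the matching by inner products.

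\begin{lemma}\label{lem:mm}
Each $M_t$ is a matching, and adjacent nodes carry the same stamp exactly when they are matched to each other. The value carried by a node after $T$ rounds is a rule of radius $4kT$. Moreover,
\[ \E\big[\OPT_{\rm MM}-|M_T|\big]\le n/k+e^{b_{2k}}\,n/T. \]
\end{lemma}

The last layer turns stamps into basis vectors. This gives the second half.

\begin{theorem}[\cite{SYK}]\label{thm:mm}
For all $\varepsilon,\delta>0$ there are $\theta$ and $p>0$ such that, for every $\mu\in\mathcal U(p)$ and every $G\in\mathcal F(\Delta)$, the set $\rGIN_E(G,\mu,\theta)$ is always a matching, and with probability at least $1-\delta$,
\[ |\rGIN_E(G,\mu,\theta)|\ge\OPT_{\rm MM}/(1+\varepsilon). \]
\end{theorem}

\section{Conclusion}

Both approximation guarantees for rGINs follow from one fact: under a single random order, a process in which each node acts at most once keeps a node waiting for only a constant expected number of rounds. Besides this fact, each problem needs one textbook estimate, and the network needs only to collect a neighborhood. Like the original theorems, our statements ask only for a depth independent of $n$. We have not tried to make it small, and for matching our bound is doubly exponential in $1/\varepsilon$.

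\appendix

\section{More Discussion on Assumptions}\label{app:assumptions}

The statements in \cite{SYK} fix neither the activation functions nor the meaning of ``with high probability.'' This appendix explains what the networks of Appendix~\ref{app:proofs} give under the natural readings. The proofs there do not depend on it.

\head{Finite support.}
The proofs in \cite{SYK} take the random features from a finite set $D$. In that case each of our MLPs has finitely many possible inputs. Any function on a finite set is computed exactly by a ReLU network: project the set injectively onto a line and interpolate piecewise linearly. Hence, for each finite $D$, both theorems hold with a ReLU network that serves all $\mu\in\mathcal U(p)$ supported in $D$.

\head{All distributions at once.}
With the activations $x^2$ and $\mathbf 1[x>0]$, one finite network serves all of $\mathcal U(p)$, exactly as the theorems state. In the proof of Lemma~\ref{lem:net}, the maps $\MLP_0,\dots,\MLP_\rho$ are polynomial, so squares and affine maps compute them.

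For the other two maps, recall that a \emph{semialgebraic} set is a finite Boolean combination of sets $\{P>0\}$ with $P$ a polynomial. Our activations compute the indicator of any such set. This handles $\MLP_{\rho+2}$, which has finitely many inputs. For $\MLP_{\rho+1}$, we need the sets $A_q$ in that proof to be semialgebraic. There are finitely many ordered rooted balls of radius $\rho+1$. For each, the assignments of distinct features that induce its order form a semialgebraic set, on which $h_v^{\rho+1}$ is a polynomial map. By the Tarski--Seidenberg theorem, a polynomial image of a semialgebraic set is semialgebraic \cite[Section~2.2]{BCR}. Each $A_q$ is a finite union of such images.

\head{Why a ReLU network depends on the support.}
The dependence on $D$ cannot be dropped for ReLU networks with all $\gamma_l\ge0$; see \cite{Amir} for a related obstruction. Take $d_r=1$ and the complete graph on $\Delta+1$ nodes. Suppose all features lie in an open interval $I$. Shrinking $I$ layer by layer, we can make each $z_v^{(l)}$, before the final sigmoid, an affine function of a weighted average of the features, with the same function for all $v$. Shrinking once more puts all outputs on the same side of the threshold. For distinct features in $I$, the network then selects no node or all $\Delta+1$ nodes, whereas the optimum is $1$.

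\head{High probability.}
For $\delta\le1/2$, the failure probability of the same networks also decays exponentially in $n$. McDiarmid's inequality \cite{McD} states that, if $Y$ is a function of $n$ independent variables and changing one of them changes $Y$ by at most $c$, then $\Pr[|Y-\E Y|\ge\lambda]\le2\exp(-2\lambda^2/(c^2n))$. The size $Y$ of the output satisfies this with $c=b_L$. In both proofs below, $\E Y$ satisfies the required bound with a margin of $\Omega(n)$. So the failure probability is at most $2e^{-\Omega(n)}$, uniformly in $G$ and $\mu$.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
A \emph{chain from $v$} is a sequence $v=v_0\succ v_1\succ\dots\succ v_j$, with $j\ge0$, whose consecutive nodes are at distance at most $s$. There are at most $b_s^j$ ways to take $j$ such steps, and $j+1$ given distinct nodes are in descending order with probability $1/(j+1)!$. So the expected number of chains from $v$ is at most $\sum_j b_s^j/(j+1)!\le e^{b_s}$.

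Let $v\in W_t$. Starting at $v$, step to an earlier candidate within distance $s$ for as long as possible. This traces a chain from $v$ to a leader of round $t$. Different rounds give different chains, because no node is a leader twice. Thus $v$ is a candidate in at most $e^{b_s}$ rounds in expectation. Summing over $v$ gives $\E\sum_{t<T}|W_t|\le e^{b_s}n$, and the minimum is at most the average.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
For a vector $h$, let $\phi(h)$ list all monomials of degree at most $2\Delta+1$ in its coordinates. Any $2\Delta+2$ or fewer distinct vectors have linearly independent images under $\phi$, since a product of at most $2\Delta+1$ affine functions can vanish at all of them except a chosen one. Set every $\gamma_l=1/2$, and let $\MLP_0,\dots,\MLP_\rho$ compute $\phi$. The input $h_v^l$ of $\MLP_l$ then satisfies
\[
h_v^0=(x_v,r_v),\qquad h_v^{l+1}=\tfrac32\,\phi(h_v^l)+\sum_{u\in\N(v)}\phi(h_u^l)\quad(0\le l\le\rho).
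\]
By linear independence, two equal sums of this form have the same coefficients. Only $\phi(h_v^l)$ has a non-integer coefficient. So $h_v^{l+1}$ determines $h_v^l$ and the multiset of the $h_u^l$ for $u\in\N(v)$.

It follows by induction that, for $l\ge1$, the vector $h_v^l$ determines $h_v^0$ and the edge list
\[ P_l(v)=\{(h_w^0,h_u^0): w\in\N_{l-1}(v),\ u\in\N(w)\}, \]
because $P_{l+1}(v)=\bigcup_{u\in\N_1(v)}P_l(u)$. If the random features on $\N_{\rho+1}(v)$ are distinct, they name the nodes and give their order. Then $h_v^{\rho+1}$ determines the rooted ordered graph $R(G,v,\rho)$ with its input features, and hence $f(v)$.

For $q\in Q$, let $A_q$ be the set of vectors $h_v^{\rho+1}$ that arise, in any graph, with distinct random features on $\N_{\rho+1}(v)$ and $f(v)=q$. We have shown that these sets are disjoint. Put $\tilde f(v)=q$ if $h_v^{\rho+1}\in A_q$, and give $\tilde f(v)$ a fixed value in $Q$ if there is no such $q$. If $v\notin B_L$, then $\N_{\rho+1}(u)$ has no ties for any $u\in\N_1(v)$, so $\tilde f(u)=f(u)$.

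Let $\MLP_{\rho+1}$ output the one-hot vector of $\tilde f(v)$. The next sum determines $\tilde f(v)$, by its non-integer coordinate, and the multiset of the neighbors' values. Let $\MLP_{\rho+2}$ apply $g$ to these.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mds}]
Whether $v$ is a leader depends on the order and the candidates within distance $2$. These candidates depend on the gains within distance $4$ of $v$, and so on $S_t$ within distance $6$. Induction gives the radius $6T$.

Let each leader $v$ of round $t$ charge $1/c_t(v)$ to every node of $\N_1(v)\cap U_t$. The charges total $|S_T|$. Leaders of one round are more than $2$ apart, so no node is charged twice. Fix a node $o$, and list the charged nodes of $\N_1(o)$ as $u_1,u_2,\dots$, from the latest charged to the earliest. Suppose $v$ charges $u_i$ in round $t$. Then $u_1,\dots,u_i\in U_t$ and $o\in\N_2(v)$, so $c_t(v)\ge c_t(o)\ge i$. The charges on $\N_1(o)$ therefore total at most $H(\Delta+1)$. Summing over the nodes $o$ of a minimum dominating set bounds $|S_T|$.

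Finally, a node of $U_T$ has positive gain in every round $t<T$. Starting there, move to a node of larger gain within distance $2$ for as long as possible. Gains are at most $\Delta+1$, so we reach a candidate in at most $\Delta$ moves. Hence $|U_T|\le b_{2\Delta}\min_{t<T}|W_t|$. A leader has gain $0$ in all later rounds, so Lemma~\ref{lem:wait} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mds}]
Apply Lemma~\ref{lem:net} to the indicator $f$ of $S_T$. Let the last layer select $v$ if $\tilde f(v)=1$ or no neighbor $u$ has $\tilde f(u)=1$; it passes $1$ to the sigmoid in this case and $-1$ otherwise. An unselected node has a selected neighbor, so the output is always dominating. The override only adds nodes of $B_L$.

A selected node outside $B_L$ lies in $S_T\cup U_T$. By Lemma~\ref{lem:mds}, the output has size at most $H(\Delta+1)\OPT_{\rm MDS}+X$, where $X=|U_T|+|B_L|$. By the same lemma and \eqref{eq:ties}, we can choose $T$, and then $p$, depending only on $\Delta,\varepsilon,\delta$, so that
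\[ \E X\le\delta\varepsilon\,\frac{n}{\Delta+1}\le\delta\varepsilon\,\OPT_{\rm MDS}. \]
The second inequality holds because one node dominates at most $\Delta+1$ nodes. Markov's inequality gives $\Pr[X>\varepsilon\,\OPT_{\rm MDS}]\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mm}]
Leaders of one round are more than $2k$ apart, so their paths are disjoint and no edge of $G$ joins two of them. Thus each $M_t$ is a matching. Two matching edges with the same stamp come from different paths of one round, so no edge of $G$ joins them. This proves the claim about adjacent nodes. In particular, the values carried by the nodes determine $M_t$ locally.

The new value at $v$ is decided by the leaders within distance $k$ and their paths. These leaders depend on the order and the candidates within distance $3k$ of $v$. The candidates and paths depend on the order and the old values within distance $4k$. Induction gives the radius $4kT$.

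Let $M^*$ be a maximum matching. The components of the symmetric difference of $M_t$ and $M^*$ are alternating paths and cycles. A component with more edges of $M^*$ than of $M_t$ has exactly one more, and is an augmenting path for $M_t$. So there are at least $\OPT_{\rm MM}-|M_t|$ disjoint augmenting paths. At most $n/k$ of them have more than $k$ nodes, and each of the others starts at a candidate. Therefore, for every $t<T$,
\[ \OPT_{\rm MM}-|M_T|\le\OPT_{\rm MM}-|M_t|\le n/k+|W_t|. \]
A leader is matched in all later rounds, so Lemma~\ref{lem:wait} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
Apply Lemma~\ref{lem:net} to the rule $f$ of Lemma~\ref{lem:mm}, using one output coordinate for each possible stamp. If $\tilde f(v)$ is a stamp and exactly one neighbor $u$ has $\tilde f(u)=\tilde f(v)$, let $v$ output the basis vector of that stamp. Otherwise let it output zero. An edge is selected exactly when its ends output the same basis vector, so the selected edges always form a matching. The override only removes edges that meet $B_L$.

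By Lemma~\ref{lem:mm}, every edge of $M_T$ that avoids $B_L$ is selected. So the output has size at least $\OPT_{\rm MM}-X$, where $X=\OPT_{\rm MM}-|M_T|+|B_L|\ge0$. The case $n=1$ is trivial. Otherwise $G$ has no isolated node, so the ends of a maximum matching dominate $G$, and $n\le2(\Delta+1)\OPT_{\rm MM}$. By Lemma~\ref{lem:mm} and \eqref{eq:ties}, we can choose $k$, then $T$, then $p$, depending only on $\Delta,\varepsilon,\delta$, so that
\[ \E X\le\frac{\delta\varepsilon}{1+\varepsilon}\cdot\frac{n}{2(\Delta+1)}\le\frac{\delta\varepsilon}{1+\varepsilon}\,\OPT_{\rm MM}. \]
By Markov's inequality, $X\le\frac{\varepsilon}{1+\varepsilon}\OPT_{\rm MM}$ with probability at least $1-\delta$. In that case the output has at least $\OPT_{\rm MM}/(1+\varepsilon)$ edges.
\end{proof}

\end{document}
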